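# The Information Rate of Markov Sources in Diffusion-Based Molecular Communication at High Release Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the diffusion-based molecular channel of Hsieh and Yeh, each source letter selects the type of a molecule, and the receiver sees the types in their order of arrival. We ask how much information per second a fixed source gets through this channel as molecules are released faster and faster. We treat stationary finite-order Markov sources with positive transition probabilities, equally spaced releases, and a memoryless receiver. The first passage densities may depend on the type and belong to a smooth class that includes Brownian motion with zero or positive drift. We prove that the information per second converges to a finite limit, given by an explicit log-determinant integral. For a memoryless source on $q$ letters, error-free detection, and drift-free Brownian motion with a common diffusion coefficient $\kappa$ over a distance $\ell$, the limit is $(q-1)\zeta(3)\kappa/(2\pi\ell^2)$ nats per second, whatever the (positive) letter probabilities.

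## I. Introduction

Molecules that diffuse independently need not arrive in the order in which they were released. Hsieh and Yeh [1] made this disorder the basis of a channel model: a permutation channel induced by first passage times, followed by a receiver channel. One of their motivations is the monitoring of biological processes, where the source is given rather than designed. They remark that the information rate of such a source is impractical to calculate directly, since one must account for every permutation that could have produced the output.

This paper asks what happens to that rate when the source is fixed and the number $\lambda$ of molecules released per second grows. The source then produces entropy in proportion to $\lambda$, but each letter is lost among a number of competitors that also grows with $\lambda$. It is not evident which effect wins.

Earlier work does not decide the question. For receivers that measure arrival times, Eckford [2] expressed the likelihood as a permanent and derived sequences of bounds, and [3], [4] give capacity bounds and scaling laws. The noisy permutation channel [5], [6] shuffles a whole block uniformly. For such a shuffle, Su, Cheng and Wang [7] found the asymptotic information about one letter, and Han and Niles-Weed [8] bounded the distance from independence.

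The closest results we know concern the broken sample problem, in which two correlated samples are observed without their pairing. Bai and Hsing [9] and Jiao, Wu and Xu [10] showed that the second moment of the likelihood ratio tends to $\prod_k(1-z_k)^{-1}$, where the $z_k$ are the squared canonical correlations. This is the value for a Gaussian problem. Their result concerns one block of independent pairs whose values are observed, and it requires a maximal correlation below one. Our stream is infinite, the source has memory, and only the order is observed. With error-free detection, the correlations also approach one at low frequencies.

Gaussian formulas for information rates are common approximations in biochemical signalling [11]. They need proof, because they can remain wrong as the number of molecules tends to infinity [12].

We show that the two effects balance exactly. For the sources and channels specified in Section II, the information per second tends to a finite limit, which depends on the source only through its letter probabilities and its long-run covariance (Theorem 5). For drift-free Brownian motion with a common diffusion coefficient, the limit is a sum of trilogarithms (Theorem 6). To our knowledge, neither its value nor its finiteness was known.

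The main difficulty is to show that the fine order of the arrivals carries no information beyond the Gaussian fluctuations of the counts. We deduce this from two exact symmetries: the receiver cannot detect an exchange of two arrivals, or an increasing change of time. Several ingredients are borrowed:

- the chain rule in a random order, from Kieffer [13];
- the "clone" argument, from Feldman, McMillan and Talwar [14];
- the idea of hiding one change by a chain of moves, from Peres and Sly [15].

Our projection theorem is modelled on the Boltzmann–Gibbs principle [16], and our treatment of time changes parallels that of nuisance parameters in rank-based inference [17].

Section II defines the model and splits the rate into single-letter terms. Section III bounds these terms. Section IV finds their limit and proves the main theorem, and Section V concludes.

## II. Preliminaries

### A. Sources

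The source $X=(X_i)_{i\in\mathbb Z}$ is a stationary Markov chain of order $r\ge1$ on a finite alphabet $A$, with all transition probabilities positive. This includes memoryless sources with positive letter probabilities. Such a chain mixes exponentially fast. There is also an $\eta>0$ such that every letter has conditional probability at least $\eta$ at a site, given the letters at any set of other sites.

Let $p$ be the law of $X_0$ and let $e_a$ be the unit vectors of $\mathbb R^A$. Put
$$P=\operatorname{diag}(p),\qquad \Sigma=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{i=1}^n e_{X_i}\Big).$$
Logarithms are natural. The letter $C$ denotes constants that depend only on the source and the channel, and may change from line to line.

### B. Channels

Molecule $i$ has type $X_i$ and is released at time $i/\lambda$. It arrives at time $U_i=i/\lambda+D_i$ and is detected as a symbol $Z_i$ in a finite alphabet $B$. Given $X$, all the $D_i$ and $Z_i$ are independent, $D_i$ has density $f_{X_i}$, and $Z_i$ has law $W(\cdot|X_i)$. We regard $W$ as an $A\times B$ matrix and assume that $\bar p_b=\sum_ap_aW(b|a)>0$ for all $b$.

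**Definition 1 (Admissible Densities).** A probability density $f$ is *admissible* if it is $C^1$ on $\mathbb R$, vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies
$$\int_0^\infty (f')^2/f<\infty,\qquad f'/f\ge-\beta\ \text{ on }(0,\infty)$$
for some $\beta>0$.

All the $f_a$ are assumed admissible. It follows that $f_a'\in L^1$, that $f_a\in L^2$, and that
$$f_a(u+\tau)\ge e^{-\beta\tau}f_a(u),\qquad u\in\mathbb R,\ \tau\ge0.\tag{1}$$
The Brownian first passage density
$$f(u)=\frac{\ell}{\sqrt{4\pi\kappa u^3}}\exp\Big(-\frac{(vu-\ell)^2}{4\kappa u}\Big)\tag{2}$$
is admissible for every drift $v\ge0$, because $f'/f=-\frac3{2u}+\frac{\ell^2}{4\kappa u^2}-\frac{v^2}{4\kappa}$.

Almost surely, the arrival times are distinct and finitely many lie in each bounded interval. The output $(Y_k)$ lists the $Z_i$ in order of arrival, with $Y_1$ the first arrival after time $0$. This is the channel of [1] with synchronous releases and a memoryless receiver.

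We write $\Pi$ for the unlabelled point set $\{(U_i,Z_i)\}$. By exponential mixing, functions $g_i$ of $(X_i,D_i,Z_i)$ satisfy
$$\operatorname{Var}\sum_i g_i\le C\sum_i\mathbb E g_i^2.\tag{3}$$

### C. Information-Theoretic Quantities

The information rate per molecule is
$$I_\lambda=\lim_{n\to\infty}\frac1nI(X_1^n;Y_1^n),$$
and the rate per second is $\lambda I_\lambda$. Renumbering the output by an almost surely finite random shift changes $I(X_1^n;Y_1^n)$ by $o(n)$, so our choice of $Y_1$ is immaterial.

We introduce two kinds of side information.

First, fix an integer $M$ and call the times $kM/\lambda$ *ticks*. Let $V_k$ be the word received in $(kM/\lambda,(k+1)M/\lambda]$, and let $V=(V_k)_{k\in\mathbb Z}$.

Second, give the sites independent uniform marks $\theta_j\in[0,1]$. At level $t$, site $j$ is *revealed* if $\theta_j\le t$ and *hidden* otherwise. Let $\mathcal S_t$ be the $\sigma$-field generated by the set of revealed sites and their letters. Put
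$$\iota_i(t)=I(X_i;V\mid\mathcal S_t),\quad\text{computed given that site $i$ is hidden.}$$

**Theorem 1 (Revealing the Source in Random Order).** *The limit $I_\lambda$ exists, and*
$$0\le\frac1M\sum_{i=1}^M\int_0^1\iota_i(t)\,dt-I_\lambda\le\frac{1+\log(M+1)}M.$$

*Proof.* Expand $I(X_1^n;V)$ by the chain rule, in the order of increasing marks. The term of site $i$ is $\int_0^1\iota_i(t)\,dt$, except that only the letters in $[1,n]$ are revealed. Martingale convergence and stationarity under shifts by $M$ give
$$I^{(M)}:=\lim_n\frac1nI(X_1^n;V)=\frac1M\sum_{i=1}^M\int_0^1\iota_i(t)\,dt.$$
Since $V$ determines $Y_1^n$, we have $\limsup n^{-1}I(X_1^n;Y_1^n)\le I^{(M)}$.

The length $|V_0|$ has mean $M$, so its entropy is at most $1+\log(M+1)$. In particular $H(V_0)<\infty$. For jointly stationary processes of finite entropy, the joint entropy rate is the rate of one process plus the conditional rate of the other given the entire first process (Pinsker's formula [18]). Hence
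$$I^{(M)}=\lim_k\frac1{kM}I(X_1^{kM};V_0^{k-1}).$$
The words $V_0^{k-1}$ are determined by $Y_1^{kM}$, by their $k$ lengths, and by $(\sum_{j=0}^{k-1}|V_j|-kM)^+$ further symbols. By the ergodic theorem, the expected number of these symbols is $o(k)$. Therefore
$$\liminf_n \frac1nI(X_1^n;Y_1^n)\ge I^{(M)}-\frac{1+\log(M+1)}M.$$
Since $M$ is arbitrary, the limit exists. ∎

## III. The Hellinger Distance and the Information in One Letter

The bounds of this section hold even for a receiver that observes $\Pi$. Throughout, $\lambda$ exceeds a constant that depends only on the source and the channel.

### A. The Hellinger Distance

For probability measures, let $d(\rho,\rho')^2=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2\le2$. The metric $d$ decreases under processing, and $d^2$ is jointly convex and at most the $\chi^2$-divergence. We also use
$$|\rho(G)-\rho'(G)|\le d(\rho,\rho')\big(\rho(G^2)^{1/2}+\rho'(G^2)^{1/2}\big),\tag{4}$$
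$$d(\rho,\rho')^2\le\int\frac{(d\rho-d\rho')^2}{d\rho+d\rho'}.\tag{5}$$

Suppose that a letter has prior probabilities at least $\eta$, and that an observation has law $\rho_a$ when the letter is $a$. Then their mutual information is at most
$$C\max_{a,a'}d(\rho_a,\rho_{a'})^2.\tag{6}$$
Indeed, the mixture $\bar\rho$ satisfies $\rho_a\le\bar\rho/\eta$, so $\chi^2(\rho_a\|\bar\rho)\le(1+\eta^{-1/2})^2d(\rho_a,\bar\rho)^2$.

### B. Exchanging Two Letters

Let $\nu_x$ be the law of $\Pi$ given $X=x$, and let $L\ge2$. Call $x$ *regular* if every interval $(k-1,k]$, with $k$ an integer in $[-L-2,1]$, contains at least $\eta\lambda/8$ release times of each type.

**Theorem 2 (Cost of an Exchange).** *If $x$ is regular and $x'$ is obtained by exchanging two letters released in $[-L,1]$, then $d(\nu_x,\nu_{x'})\le CL/\sqrt\lambda$.*

*Proof.* The exchange amounts to moving the release times of two molecules while keeping their types. Make these moves in $O(L)$ steps of length at most $1$. It suffices to bound the distance of one step by $C/\sqrt\lambda$.

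Consider a step between times $s<s'$ for a molecule of type $a$. Let $g$ and $g'$ be the two densities of its pair $(U,Z)$, and let $\bar g=(g+g')/2$. At least $\eta\lambda/8-2$ other molecules of type $a$ are released in $(\lfloor s\rfloor-1,\lfloor s\rfloor]$. By (1), each has density at least $e^{-3\beta}\bar g$. So we may regard each of them, independently with probability $e^{-3\beta}$, as a *clone* drawn from $\bar g$.

Condition on the set of clones, of size $n$, and on the arrivals of the other fixed molecules. Consider the unordered arrivals of the clones and the moving molecule. Relative to $n+1$ independent draws from $\bar g$, their likelihood ratio is the average of $g/\bar g$ over the $n+1$ points. Since $|g/\bar g-1|\le1$, the $\chi^2$-divergence is at most $1/(n+1)$. The same holds for $g'$. Finally, $\mathbb E(n+1)^{-1}\le C/\lambda$. ∎

### C. A Uniform Bound

**Theorem 3 (Information in One Letter).** *Let $0<t<1$ and condition on site $0$ being hidden. Let $\mathcal I$ be the mutual information between $X_0$ and $\Pi$ given the realized value of $\mathcal S_t$. Then*
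$$\mathbb E[\lambda\mathcal I]\le C(1-t)^{-2/3}.$$
*For fixed $t$, the variables $\lambda\mathcal I$ are uniformly integrable.*

*Proof.* Fix the value of $\mathcal S_t$. Let $\rho_a$ be the law of $\Pi$ given $X_0=a$.

Couple inputs $X$ and $X'$, conditioned on $X_0=a$ and $X'_0=a'$, as follows. Generate their letters at sites $1,2,\dots$ successively, with a maximal coupling at each site. Each site agrees with probability at least $\eta$. Stop after $r$ consecutive agreements, and then do the same at sites $-1,-2,\dots$. By the Markov property, the remaining letters can be taken equal. The explored sites lie in $[-R_0,R_0]$, where $R_0$ has an exponential tail uniformly in the revealed data.

Let $J$ be the set of hidden multiples of $r+1$ in $[-L\lambda,-\lambda]$. Let $\mathcal G$ be the event that both of the following hold:

- $R_0\le\sqrt\lambda$;
- each interval in the definition of regularity contains at least $\eta\lambda/4$ letters of $X$ of each type, at sites not divisible by $r+1$.

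After averaging over $\mathcal S_t$, the law of $X$ is at most $1/\eta$ times the law of the source. Hence $\mathbb P(\mathcal G^c)\le CLe^{-\sqrt\lambda/C}$.

Condition on the explored letters and on all letters outside $J$, and suppose that $\mathcal G$ holds. The letters in $J$ are then independent, with all probabilities at least $\eta$. Pass from $X$ to $X'$ by changing at most $2R_0+1$ letters, one at a time. Every input met on the way is regular.

Consider one change, at site $i$, between letters $e$ and $e'$. Each site of $J$ may be regarded, independently with probability $2\eta$, as *free*, meaning uniform on $\{e,e'\}$. Condition on the set of free sites, of size $n$, and on the letters at the other sites of $J$. Let $\rho^+$ and $\rho^-$ be the laws of $\Pi$ before and after the change.

Make site $i$ free as well, and encode the free letters by signs $\sigma_j$, with average $\bar\sigma$. Let $G$ be a function of $\Pi$ with $\mathbb EG^2\le1$, and let $x^{ij}$ be the input $x$ with letters $i$ and $j$ exchanged. By exchangeability of the signs, (4), and Theorem 2,
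$$\big|\mathbb E[G(\sigma_i-\sigma_j)]\big|=\big|\mathbb E[\sigma_i(\nu_x(G)-\nu_{x^{ij}}(G))]\big|\le CL/\sqrt\lambda .$$
Also $|\mathbb E[G\bar\sigma]|\le(n+1)^{-1/2}$. Averaging over $j$ bounds $\mathbb E[G\sigma_i]=\frac12(\rho^+(G)-\rho^-(G))$. Taking the supremum over $G$ and using (5),
$$d(\rho^+,\rho^-)\le C\big((n+1)^{-1/2}+L/\sqrt\lambda\big).$$

Now use the triangle inequality, convexity, and $\mathbb E[R_0^2\mid\mathcal S_t]\le C$ to obtain
$$d(\rho_a,\rho_{a'})^2\le C\Big(\frac1{|J|+1}+\frac{L^2}\lambda\Big)+2\,\mathbb P(\mathcal G^c\mid\mathcal S_t).$$
The size $|J|$ is binomial, and $\mathbb E(|J|+1)^{-1}\le C/((1-t)L\lambda)$. The choice $L=2(1-t)^{-1/3}$ and (6) prove the bound.

For fixed $t$, the variable $\lambda/(|J|+1)$ is bounded in $L^2$, and $\lambda\mathbb P(\mathcal G^c)\to0$. This gives uniform integrability. ∎

## IV. Information Rates at High Release Rates

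### A. General Descriptions

Fix $t\in(0,1)$. Cut the line after every site $j$ for which $j-r+1,\dots,j$ are all revealed. Call the resulting intervals *groups*. The *pattern* $c$ of a group records its length $k_c$, its revealed positions and letters, and the $r$ letters preceding it. Let $w_c$ be the probability that a group of pattern $c$ starts at site $0$. The lengths have exponential tails.

Given $\mathcal S_t$, the groups are independent. The *outcome* $(X_l,D_l,Z_l)_{0\le l<k_c}$ of a group, indexed by position within it, has a law $Q_c$ that depends only on the pattern. By stationarity,
$$\sum_cw_c\sum_lQ_c(X_l=a)=p_a.\tag{7}$$

Let $\mathcal H$ be the Hilbert space of real functions $h$ of a time $s$, a pattern $c$ and an outcome, such that
$$\int h\,dQ_c=0,\qquad\|h\|^2=\int ds\sum_cw_c\int h^2\,dQ_c<\infty.$$
Define the linear statistic
$$N_\lambda(h)=\lambda^{-1/2}\sum_{\text{groups}}\lambda\int_{j/\lambda}^{(j+1)/\lambda}h(s,c,\text{outcome})\,ds,$$
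where $j$ is the first site of the group. Conditional independence gives $\|N_\lambda(h)\|_2\le\|h\|$. Moreover, as $\lambda\to\infty$,
$$\mathbb E[N_\lambda(h)^2\mid\mathcal S_t]\to\|h\|^2\ \text{ in }L^1,\qquad N_\lambda(h)^2\text{ is uniformly integrable}.\tag{8}$$
To see this, first let $h$ be a bounded step function of $s$, with compact support and finitely many patterns. Then (8) follows from the ergodic theorem and a fourth-moment bound. Such functions are dense in $\mathcal H$.

We say that a statistic *has kernel $h$* if it equals $N_\lambda(h_\lambda)$ with $h_\lambda\to h$ in $\mathcal H$. It then differs from $N_\lambda(h)$ by $o(1)$ in $L^2$. In every use below, $h_\lambda\to h$ follows by dominated convergence, since the offsets $l/\lambda$ within a group tend to zero.

A receiver without a clock should be able to follow changes in the composition of the arrivals, but not changes in their total intensity. This suggests the constraint
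$$\sum_b\bar p_b\,\phi(u,b)=0\quad\text{for almost every }u.\tag{9}$$
Let $\Phi$ be the space of $\phi\in L^2(\mathbb R\times B)$ that satisfy (9). Let $h_\phi$ be $\sum_l\phi(s+D_l,Z_l)$, centred under $Q_c$, and put $\mathcal V=\{h_\phi:\phi\in\Phi\}$. The map $\phi\mapsto h_\phi$ is bounded, since $\sum_cw_ck_c^2<\infty$.

Conversely, suppose that $h\in\mathcal H$ has the form $\sum_l\phi(s+D_l,Z_l)+\chi(s,c)$, where $\phi$ is locally square integrable and satisfies (9). Then
$$\int\sum_b\bar p_b\,\phi(u,b)^2\,du\le C_t\|h\|^2,\tag{10}$$
with $C_t$ depending also on $t$.

To prove (10), choose a pattern with a hidden position $l$. Given the other molecules of the group, $(D_l,Z_l)$ has density at least $\bar p_b/C$ on $[1,2]\times B$. By (9), the conditional variance of $h$ is therefore at least $C^{-1}\int_{s+1}^{s+2}\sum_b\bar p_b\phi^2\,du$. Integrating over $s$ gives (10).

In particular, $\mathcal V$ is closed. We write $h^{\mathcal V}$ for the orthogonal projection of $h$ onto it.

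### B. What the Order of Arrivals Reveals

From now on, $M=\lceil\lambda^{3/2}\rceil$. In this subsection we translate the ticks so that their distance from time $0$ tends to infinity. Let $\mathcal F=\sigma(\mathcal S_t,V)$.

**Theorem 4 (Projection).** *For every $h\in\mathcal H$, as $\lambda\to\infty$,*
$$\mathbb E[N_\lambda(h)\mid\mathcal F]-N_\lambda(h^{\mathcal V})\to0\quad\text{in }L^2.$$

*Proof.* The case $h\in\mathcal V$ is proved in Appendix A. Suppose that $h\perp\mathcal V$, and put $G_\lambda=\mathbb E[N_\lambda(h)\mid\mathcal F]$.

There is an $h^*_\lambda\in\mathcal H$ with $\|h^*_\lambda\|\le\|h\|$ and $\mathbb E[G_\lambda N_\lambda(g)]=\langle h^*_\lambda,g\rangle$ for all $g\in\mathcal H$. Let $h^*$ be any weak subsequential limit. We show that $h^*\in\mathcal V$. This suffices, because then $\mathbb EG_\lambda^2=\langle h^*_\lambda,h\rangle\to0$.

The variable $G_\lambda$ is a function of $\mathcal S_t$, the delays and the detected symbols. Hence $h^*$ depends on the outcome only through $(D_l,Z_l)_l$. These variables have a density $q_c$ that is continuous and positive on $\prod_l((0,\infty)\times B_{c,l})$ and zero elsewhere. Here $B_{c,l}$ is the set of symbols possible at position $l$, and it equals $B$ if $l$ is hidden.

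*Exchanges of arrivals.* Fix $(c,l)$. Let $\alpha$ be a continuous function of $s$ and $(D_m,Z_m)_{m\ne l}$, with compact support in $\mathbb R\times\prod_{m\ne l}((0,\infty)\times B_{c,m})$. Let $g(u,b)$ be continuous and compactly supported, with $b\in B_{c,l}$ and with $u$ strictly later than every time $s$ in the support of $\alpha$. Put
$$T(\alpha,g)=\sum_{\text{groups of pattern }c}\frac{\alpha\cdot g(U_{j+l},Z_{j+l})}{q_c},$$
where $j$ is the first site of the group and $\alpha$ is evaluated at $s=j/\lambda$. For large $\lambda$, this is a sum of $O(\lambda)$ uniformly bounded terms. Below, integrals are taken against Lebesgue and counting measures.

- If $\int g=1$, then $T/\lambda$ is bounded and tends to $w_c\int\alpha$ in probability.
- If $\int g=0$, then $T/\sqrt\lambda$ is bounded in $L^4$ and has kernel $\alpha\,g(s+D_l,Z_l)/q_c$.

Take a second triple $(c',l',\alpha')$, with $l'$ hidden, $\int\alpha'=1$, and $\alpha'$ supported at earlier times than $\alpha$. Let $g$ and $g'$ be as above, with $\int g=0$ and $\int g'=1$. Then
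$$\mathbb E[G_\lambda T(\alpha,g)T(\alpha',g')]=\mathbb E[G_\lambda T(\alpha,g')T(\alpha',g)].$$
Indeed, for each pair of groups the denominators cancel the two densities, and $G_\lambda$ is unchanged when the two selected points of $\Pi$ are exchanged.

Divide by $\lambda^{3/2}$ and pass to the limit, using Hölder's inequality. The result is
$$\int h^*\alpha g=\int\alpha\cdot\int h^*\alpha'g,\tag{11}$$
where $h^*$ is evaluated at pattern $c$ on the left and at pattern $c'$ on the right.

Choose $\alpha'$ supported in $-n-1<s<-n$. Then $\int h^*\alpha'g=\int\phi_ng$ for a locally square integrable function $\phi_n$ on $(-n,\infty)\times B$. Since $\alpha$ and the mean-zero function $g$ are arbitrary, (11) says that for $s>-n$,
$$h^*-\phi_n(s+D_l,Z_l)\quad\text{does not depend on }(D_l,Z_l).$$
Taking $l$ hidden shows that $\phi_{n+1}-\phi_n$ is constant on $(-n,\infty)\times B$. After adjusting constants, the $\phi_n$ define one function $\phi$ on $\mathbb R\times B$. Applying the statement at every position gives
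$$h^*=\sum_l\phi(s+D_l,Z_l)+\chi(s,c).\tag{12}$$

*Changes of time.* Let $\psi\in C_c^\infty(\mathbb R)$, and put
$$\xi_j=\psi'(U_j)+\psi(U_j)\,f'_{X_j}(D_j)/f_{X_j}(D_j).$$
We claim that $\mathbb E[\sum_j\xi_j\mid\mathcal F]=0$ for large $\lambda$.

Choose a compact interval whose interior contains the support of $\psi$. For large $\lambda$ it contains no tick. Condition on:

- all letters, marks and detected symbols;
- the finite set of molecules that arrive in the interval, and their order of arrival;
- all other arrival times.

These data determine $V$. The remaining arrival times have density proportional to $\varpi=\prod_jf_{X_j}(u_j-j/\lambda)$ on a simplex. The function $\varpi\sum_j\xi_j$ is the divergence of the $C^1$ vector field $(\varpi\,\psi(u_j))_j$. Its normal component vanishes on the faces $u_i=u_j$, and on the faces where some $u_j$ is an endpoint of the interval. The divergence theorem proves the claim.

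The statistic $\lambda^{-1/2}\sum_j\xi_j$ has kernel
$$g_\psi=\sum_l\big[\psi'(s+D_l)+\psi(s+D_l)\,f'_{X_l}(D_l)/f_{X_l}(D_l)\big].$$
This belongs to $\mathcal H$ because the $f_a$ have finite Fisher information. The claim gives $\langle h^*,g_\psi\rangle=0$.

The $l$th term of $g_\psi$ has mean zero when $D_l$ alone is integrated out. So (12) and (7) give
$$0=\sum_{a,b}p_aW(b|a)\iint\phi(u,b)\,\partial_u\big[\psi(u)f_a(u-s)\big]\,du\,ds=\sum_b\bar p_b\int\phi(u,b)\psi'(u)\,du.$$
Here Fubini's theorem applies because $f_a'\in L^1$.

Thus $\sum_b\bar p_b\phi(u,b)$ is constant almost everywhere. Subtracting this constant from $\phi$ gives (9). By (10), $\phi\in\Phi$, and so $h^*=h_\phi\in\mathcal V$. ∎

### C. The Limiting Information Rate

Let $O$ be a real $|B|\times(|B|-1)$ matrix whose columns form an orthonormal basis of the mean-zero functions in $L^2(B,\bar p)$. Define
$$\varphi_a(\omega)=\int e^{\mathrm i\omega u}f_a(u)\,du,\qquad F(\omega)=\operatorname{diag}(\varphi_a(\omega))\,WO.$$

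**Theorem 5 (The Information Rate at High Release Rates).** *Let the source be a stationary finite-order Markov chain on a finite alphabet, with positive transition probabilities. Let the channel be that of Section II.B, with admissible densities $f_a$ and a memoryless receiver $W$. Then*
$$\lim_{\lambda\to\infty}\lambda I_\lambda=R:=\frac1{4\pi}\int_{-\infty}^{\infty}\log\frac{\det\big(\mathrm{Id}-F^*(P-\Sigma)F\big)}{\det\big(\mathrm{Id}-F^*PF\big)}\,d\omega<\infty.$$

The proof has four steps:

(i) The posterior of one letter is asymptotically the conditional mean of a linear statistic.

(ii) The projection of that statistic is computed by Fourier analysis.

(iii) The resulting limit of $\lambda\iota_i(t)$ is a derivative in $t$.

(iv) Theorems 1 and 3 allow us to integrate it.

*Proof.* (i): Fix $t\in(0,1)$ and place the ticks as in Section IV.B. Work on the event $\mathcal E\in\mathcal S_t$ that site $0$ is the hidden position $l_0$ of a group with a given pattern $c$. This *tagged* group starts at time $s_0=-l_0/\lambda$. Put
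$$\tilde p_a=Q_c(X_{l_0}=a),\qquad\delta_a=\mathbf 1\{X_{l_0}=a\}-\tilde p_a,\qquad\Delta_a=\mathbb P(X_0=a\mid\mathcal F)-\tilde p_a.$$

Consider the groups of pattern $c$ that start at times $s\in[-2,-1)$. By (1), the joint law of the letters, arrival times and symbols of each is at least $\epsilon=e^{-2\beta k_c}$ times that of the tagged group. So each may be regarded, independently with probability $\epsilon$, as a clone with exactly the tagged group's law.

Let $n$ be the number of clones. Then $n/\lambda\to\epsilon w_c$ in probability. Also, $n/\lambda$ stays above a positive constant outside an event of exponentially small probability. This is because, given the past, each successive block of $k_c+r$ sites shows the pattern with probability bounded below.

The set $\Pi$ is a symmetric function of the clones and the tagged group. Hence
$$\Delta_a=\mathbb E\Big[\frac1{n+1}\sum\delta_a\ \Big|\ \mathcal F\Big],$$
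where the sum runs over these $n+1$ groups. Given $\mathcal S_t$ and the set of clones, the terms are independent, bounded and centred. It follows that
$$\sqrt\lambda\,\Delta_a=\mathbb E\Big[\frac1{\epsilon w_c\sqrt\lambda}\sum_{\text{clones}}\delta_a\ \Big|\ \mathcal F\Big]+o_{L^2}(1).$$

Given its outcome, a group starting at time $s$ is a clone with probability $\epsilon\prod_lf_{X_l}(D_l+s-s_0)/f_{X_l}(D_l)$. Replacing the clone indicators by these probabilities does not change the conditional mean. It produces a statistic whose kernel $h_a$ vanishes at patterns other than $c$, and at $c$ equals
$$h_a=\frac{\mathbf 1_{[-2,-1]}(s)}{w_c}\,\delta_a\prod_l\frac{f_{X_l}(D_l+s)}{f_{X_l}(D_l)}.$$
By Theorem 4, $\sqrt\lambda\,\Delta_a=N_\lambda(h_a^{\mathcal V})+o_{L^2}(1)$ on $\mathcal E$.

The divergence of the posterior from the prior is $\frac12\sum_a\Delta_a^2/\tilde p_a+O(|\Delta|^3)$. By (8), $\lambda|\Delta|^2$ is uniformly integrable on $\mathcal E$. Since $\Delta$ is bounded and tends to zero, the remainder is negligible. Therefore
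$$\lambda I(X_0;V\mid\mathcal S_t,\mathcal E)\to\frac12\sum_a\frac{\|h_a^{\mathcal V}\|^2}{\tilde p_a}.\tag{13}$$

(ii): Let $\mathbf n=\sum_le_{X_l}$ count the letters of a group. Define
$$\Sigma_t=\sum_cw_c\operatorname{Cov}_{Q_c}(\mathbf n),\qquad\mathbf m_a=\mathbb E_{Q_c}[\mathbf n\mid X_{l_0}=a]-\mathbb E_{Q_c}[\mathbf n].$$
Write $\phi\in\Phi$ as $\phi(u,\cdot)=Oy(u)$, and let $\bar\phi_a(s)=\mathbb E[\phi(s+D_0,Z_0)\mid X_0=a]$. With $\hat y(\omega)=\int e^{-\mathrm i\omega u}y(u)\,du$, the vector $\bar\phi$ has Fourier transform $F\hat y$.

Decompose the variance by conditioning on the letters, and use (7). This gives
$$\|h_\phi\|^2=\int\big(|y|^2-\bar\phi^{\mathsf T}(P-\Sigma_t)\bar\phi\big)=\frac1{2\pi}\int\hat y^*\,\Gamma_t\,\hat y\,d\omega,$$
where
$$\Gamma_t=\mathrm{Id}-F^*(P-\Sigma_t)F.$$
By (10), $\Gamma_t\ge\mathrm{Id}/C_t$ almost everywhere.

Substituting $D_l+s$ for $D_l$ gives
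$$\langle h_a,h_\phi\rangle=\mathbb E_{Q_c}\Big[\delta_a\sum_l\phi(D_l,Z_l)\Big]=\tilde p_a\,\mathbf m_a^{\mathsf T}\bar\phi(0)=\frac{\tilde p_a}{2\pi}\int\mathbf m_a^{\mathsf T}F\hat y\,d\omega.$$
The ratio $\langle h_a,h_\phi\rangle^2/\|h_\phi\|^2$ is maximized by $\hat y=\Gamma_t^{-1}F^*\mathbf m_a$, which is the transform of a real $L^2$ function. Hence
$$\|h_a^{\mathcal V}\|^2=\frac{\tilde p_a^2}{2\pi}\int\mathbf m_a^{\mathsf T}F\,\Gamma_t^{-1}F^*\mathbf m_a\,d\omega.$$

Insert this in (13) and sum over $(c,l_0)$. The uniform integrability in Theorem 3 permits the interchange of sum and limit. Let $\Lambda_t$ be the mean of $\mathbf m_{X_0}\mathbf m_{X_0}^{\mathsf T}$, given that site $0$ is hidden. Translating back, we obtain
$$\lambda\,\iota_i(t)\to\frac1{4\pi}\int\operatorname{tr}\big(\Gamma_t^{-1}F^*\Lambda_tF\big)\,d\omega.\tag{14}$$
The convergence holds along every sequence of indices with $\lambda^{5/4}\le i\le M-\lambda^{5/4}$, so it is uniform over that range.

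(iii): Put $\Sigma_0=\Sigma$ and $\Sigma_1=0$. We claim that
$$\Sigma_t=\int_t^1\Lambda_{t'}\,dt',\qquad0\le t\le1.\tag{15}$$
Reveal the letters in $[1,n]$ in the order of their marks, and follow the conditional mean of $\sum_{i=1}^ne_{X_i}$. This is a martingale. Its increments are bounded by $C$, by the coupling in the proof of Theorem 3.

Suppose that site $i$ is revealed at level $t'$. If its group and the $r$ preceding sites lie in $[1,n]$, the increment is the vector $\mathbf m_{X_i}$ of that site at level $t'$. By orthogonality of the increments, the expected conditional covariance at level $t$ is $n\int_t^1\Lambda_{t'}\,dt'+o(n)$.

The same covariance is $n\Sigma_t+o(n)$. For $0<t<1$ this follows from the independence of the groups, and for $t=0$ it is the definition of $\Sigma$. This proves (15).

For $\omega\ne0$, every $|\varphi_a(\omega)|$ is less than $1$. Also, $W$ is a contraction from $L^2(\bar p)$ to $L^2(p)$. Thus $\Gamma_t\ge\Gamma_1>0$, and (15) gives
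$$\int_0^1\operatorname{tr}\big(\Gamma_t^{-1}F^*\Lambda_tF\big)\,dt=\log\det\Gamma_0-\log\det\Gamma_1.\tag{16}$$

(iv): Since $V$ is a function of $\Pi$, Theorem 3 gives $\lambda\iota_i(t)\le C(1-t)^{-2/3}$ for all $i$ and $t$. This bound is integrable in $t$. The indices excluded from (14) are a vanishing fraction of $\{1,\dots,M\}$. The error in Theorem 1, multiplied by $\lambda$, is $O(\lambda^{-1/2}\log\lambda)$.

By dominated convergence, $\lambda I_\lambda$ tends to the integral over $t$ of the right side of (14), and this integral is finite. Tonelli's theorem and (16) identify it with $R$. ∎

### D. Remarks on Theorem 5

**Closed forms.** Let $z_j$ be the eigenvalues of $(WO)^{\mathsf T}P\,WO$. They are the squared canonical correlations between a letter and its detected symbol. Let $z_j'$ be the eigenvalues of $(WO)^{\mathsf T}(P-\Sigma)WO$. For real $z\le1$, the trilogarithm is $\operatorname{Li}_3(z)=-\int_0^\infty x\log(1-ze^{-x})\,dx$.

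**Theorem 6 (Brownian Motion).** *In Theorem 5, suppose that all types have the same density (2).*

*a) If $v=0$, then*
$$R=\frac{\kappa}{2\pi\ell^2}\sum_j\big(\operatorname{Li}_3(z_j)-\operatorname{Li}_3(z_j')\big).$$

*b) If the source is memoryless and $W$ is the identity, then*
$$R=(|A|-1)\frac{\zeta(3)\,\kappa}{2\pi\ell^2}\quad\text{for }v=0,$$
$$R=(|A|-1)\frac{v^2}{4\pi\kappa}\sum_{k\ge1}\frac{e^{kv\ell/\kappa}K_2(kv\ell/\kappa)}k\quad\text{for }v>0,$$
*where $K_2$ is the modified Bessel function of the second kind.*

*Proof.* With a common characteristic function $\varphi$, the integrand in Theorem 5 is
$$\sum_j\big[\log(1-z_j'|\varphi|^2)-\log(1-z_j|\varphi|^2)\big].$$
For $v=0$ we have $|\varphi(\omega)|^2=e^{-x}$, where $x=\ell\sqrt{2|\omega|/\kappa}$. This change of variable gives a).

For a memoryless source, $P-\Sigma=pp^{\mathsf T}$ and $p^{\mathsf T}WO=0$, so all $z_j'$ vanish. If $W$ is the identity, all $z_j$ equal $1$. This settles b) for $v=0$.

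For $v>0$, expanding the logarithm and applying Parseval's identity gives
$$R=\frac{|A|-1}2\sum_{k\ge1}\frac{\|f^{*k}\|_2^2}k.$$
The convolution $f^{*k}$ is (2) with $k\ell$ in place of $\ell$. The standard integral for $K_2$ gives $\|f\|_2^2=\frac{v^2}{2\pi\kappa}e^{v\ell/\kappa}K_2(v\ell/\kappa)$. ∎

**The ceiling depends on the source.** Take the symmetric binary Markov source that changes letter with probability $\varepsilon\in(0,1)$, with error-free detection and no drift. Theorem 6.a) gives
$$R=\frac\kappa{2\pi\ell^2}\big(\zeta(3)-\operatorname{Li}_3(2-1/\varepsilon)\big),$$
which tends to infinity as $\varepsilon\to0$. So on this channel, the supremum of $\lambda I_\lambda$ over sources diverges. Every fixed source in our class attains a vanishing fraction of it.

**Scrambling limits the rate.** Suppose that all transmitted letters are added modulo $|A|$ to an independent, uniform, memoryless key. Suppose that a block is decoded from $Y_1^n$ and its own part of the key. The channel input is then uniform and memoryless, and
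$$I(\text{message};Y_1^n\mid\text{key of the block})\le I(X_1^n;Y_1^n).$$
By Fano's inequality, no code used in this way can reliably exceed $R+o(1)$ nats per second as $\lambda\to\infty$, where $R$ is the value for the uniform source.

**Types may diffuse differently.** For fair binary letters and error-free detection, Theorem 5 reads
$$R=\frac1{4\pi}\int\log\frac{1-|\varphi_0-\varphi_1|^2/4}{1-(|\varphi_0|^2+|\varphi_1|^2)/2}\,d\omega.$$
The numerator measures the loss caused by the mismatch between the two first passage laws.

**Scope.** We have not treated general ergodic sources, receivers with memory, or random release times, all of which are allowed in [1]. The proof gives no rate of convergence.

## V. Conclusions

For a positive finite-order Markov source, admissible first passage densities and a memoryless receiver, the information per second carried by the order of arrivals has a finite limit as the release rate grows. Invariance under exchanges of arrivals and changes of time reduces the calculation to linear statistics, and yields the limit exactly. For a memoryless source with error-free detection and a common drift-free Brownian law, each additional molecule type contributes $\zeta(3)\kappa/(2\pi\ell^2)$ nats per second.

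## Appendix A: Statistics That the Receiver Can Compute

We prove Theorem 4 for $h=h_\phi$. By density, we may take $\phi\in\Phi$ smooth and supported in $(-K+1,K-1)\times B$ for some $K$. Put
$$\Xi=\lambda^{-1/2}\sum_j\phi(U_j,Z_j).$$
Then $\Xi-\mathbb E[\Xi\mid\mathcal S_t]$ has kernel $h_\phi$. It suffices to find an $\mathcal F$-measurable $\hat\Xi$ with $\Xi-\hat\Xi\to0$ in probability. Truncation and the uniform integrability in (8) then show that the $L^2$ distance from $N_\lambda(h_\phi)$ to the $\mathcal F$-measurable variables tends to zero.

Let $\tau$ be the last tick before time $0$, so that $\tau\to-\infty$ and $|\tau|=O(\sqrt\lambda)$. Assign the time $\tau+n/\lambda$ to the $n$th arrival after $\tau$. Define $\hat\Xi$ as $\Xi$, using these arrivals and these estimated times. It is a function of $V$.

For fixed $u$, the number of arrivals in $(\tau,u]$ has mean $\lambda(u-\tau)+O(1)$. By (3), its variance is $O(\lambda^{3/2})$. Let $\vartheta(u)$ be the true time of arrival number $\lfloor\lambda(u-\tau)\rfloor$ after $\tau$. By Chebyshev's inequality and monotonicity, $\vartheta(u)\to u$ in probability, uniformly on compact sets.

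For $|u|\le K$, put
$$S_b(u)=\lambda^{-1/2}\sum_j\big(\mathbf 1\{Z_j=b\}-\bar p_b\big)\mathbf 1\{-K<U_j\le u\}.$$
By (9), with probability tending to one,
$$\Xi-\hat\Xi=\sum_b\int\partial_u\phi(u,b)\,\big[S_b(\vartheta(u))-S_b(u)\big]\,du.$$
It remains to show that $S_b$ is asymptotically equicontinuous in probability.

The conditional mean $\mathbb E[S_b\mid X]$ has derivative
$$\lambda^{-1/2}\sum_j\big(W(b|X_j)-\bar p_b\big)f_{X_j}(u-j/\lambda).$$
Each $f_a$ has bounded variation, so $\sum_jf_a(u-j/\lambda)=\lambda+O(1)$. The derivative therefore has mean $O(\lambda^{-1/2})$. By (3), its variance is $O(1)$. The Cauchy–Schwarz inequality now gives equicontinuity of $\mathbb E[S_b\mid X]$ in probability.

Given $X$, the remainder $S_b-\mathbb E[S_b\mid X]$ is a sum of independent centred terms. Its increment over an interval of length $\delta\ge1/\lambda$ has fourth moment at most $C\delta^2$. Kolmogorov's chaining argument gives equicontinuity on a grid of mesh $\lambda^{-2/3}$.

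Finally, by the Chernoff bound, every cell of the grid contains $O(\lambda^{1/3})$ arrivals with probability tending to one. The oscillation of $S_b$ within a cell is then $O(\lambda^{-1/6})$. ∎
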